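# Step by Step! The Exact Succinctness of Dynamic Epistemic Logic on Serial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Event models for attentive agents are exponentially large, as are many other natural event models of dynamic epistemic logic (DEL). This has motivated compact alternatives, among them the syntactic event models of Belardinelli and Bolander (2023). We determine what standard DEL can express compactly on serial models, where one fixed agent always has consistent beliefs. These include all KD45 and S5 models. Over them, a logic translates in polynomial time into standard DEL with nondeterministic choice if and only if it reduces to static epistemic logic in polynomial space and with polynomial modal depth. The translation needs no postconditions, no new atoms or agents, and at most four events per event model. It covers generalized arrow updates, edge-conditioned event models, and syntactic event models with static tests and unnested edge principles.

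We also show that, on serial models, an update with propositional preconditions can be split in polynomial time into four-event updates exactly when an equivalent propositional event model can be printed in polynomial space. For syntactic event models with static tests and nested principles, this is possible in general if and only if PSPACE = NEXPTIME.

**Keywords:** Dynamic Epistemic Logic; Attention; Syntactic Event Models; Arrow Updates; Succinctness

## 1 Introduction

People who watch the same scene may learn different things from it. Some notice the gorilla walking through a ball game, and others do not [19]. The rule behind this is short: an agent learns what she attends to. Its event model in Dynamic Epistemic Logic (DEL) [2, 8] is very large, as it has an event for every way of distributing attention over the agents [3, 5].

Belardinelli and Bolander [3] therefore introduce *syntactic event models*, which describe an update by a few edge principles. They conjecture that these can be more succinct than generalized arrow updates [14], and they ask whether product update can be defined directly on them. Their proposal belongs to a longer line of work. Arrow updates [13], program-based event models [7] and edge-conditioned event models [4] all come with exponential succinctness results.

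Each of those results compares one compact description with *one* standard event model. A formula or a plan, however, may use many event models. This leaves a basic question open: what can standard DEL already say briefly? We answer it for models in which one fixed agent has consistent beliefs.

First, we characterize the logics that translate in polynomial time into standard DEL with nondeterministic choice. They are exactly those whose formulas can be rewritten in polynomial space into static formulas of polynomial modal depth (Theorem 4.5). The static formulas may be exponentially long, and the usual reduction axioms provide such a rewriting. Hence, on KD45 and S5, arrow updates, edge conditions and postconditions shorten formulas by at most a polynomial.

Second, we characterize the updates with propositional preconditions that can be split efficiently into small standard updates (Theorem 5.2). They include the attention and default updates of [3]. This result needs no nondeterministic choice.

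Third, we locate syntactic event models with static tests in this picture. If the edge principles do not nest modalities, the product update can be compiled directly from the syntax into polynomially many four-event steps. With nesting, such a compiler exists if and only if PSPACE = NEXPTIME (Theorems 6.2 and 6.3).

The main obstacle is that standard events cannot change facts, so a later event has no obvious way of telling what an earlier one did. We show that consistent beliefs leave room to store this information, read it and erase it. Our results concern the length of descriptions. The intermediate Kripke models can be exponentially large.

## 2 Event Models and Their Size

### 2.1 Language

Let $Ag$ and $P$ be finite sets of agents and atoms. Attention atoms are ordinary members of $P$. Both sets may vary, and every input to an algorithm lists them. We fix an agent $a$ that always belongs to $Ag$. The language of *standard DEL* is
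$$\varphi ::= \top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_c\varphi\mid[\mathcal E,D]\varphi ,$$
where $p\in P$, $c\in Ag$ and $(\mathcal E,D)$ is a multi-pointed event model. We write $\Diamond_c$ for $\neg B_c\neg$. Formulas without dynamic modalities are *static*. The length of a formula includes its event models and all their preconditions, with no sharing of subformulas.

### 2.2 Kripke Model and Dynamics

Kripke models $\mathcal M=(W,R,V)$ are finite. We call $\mathcal M$ *serial* if every world has an $R_a$-successor. Nothing is required of the other agents.

**Definition 2.1 (Product Update).** An *event model* $\mathcal E=(E,Q,pre)$ has a finite set of events, a relation $Q_c\subseteq E^2$ for each agent, and a precondition for each event. The model $\mathcal M\otimes\mathcal E$ consists of the pairs $(w,e)$ with $(\mathcal M,w)\vDash pre(e)$. Such a pair has the valuation of $w$, and it has a $c$-edge to $(v,f)$ iff $wR_cv$ and $eQ_cf$.

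For a set $D\subseteq E$ of *designated* events, $[\mathcal E,D]\varphi$ holds at $w$ iff $\varphi$ holds at every such pair $(w,e)$ with $e\in D$.

Several designated events thus express nondeterministic choice, as in [1, 8]. When comparing updates we follow [3]: $(\mathcal E,D)$ is *applicable* at $w$ if exactly one designated precondition holds there. It is *deterministic* if its designated preconditions are pairwise inconsistent, and *propositional* if all its preconditions are propositional.

**Definition 2.2 (Factorization).** Two updates are *equivalent* on a class of models if they are applicable at the same pointed models of the class and give bisimilar results. A *factorization* of an update is a sequence of multi-pointed event models that, applied in turn, is equivalent to it on serial models.

**Example 2.3.** Ann attends to all $n$ facts shown in a video and learns their truth values. The event model has the $2^n$ valuations as designated events, each related only to itself.

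Let $\mathcal U$ be the S5 model that has all valuations as worlds and total relations. A generalized arrow update with the same effect on $\mathcal U$ needs, for each valuation $v$, an arrow from its designated outcome whose source and target conditions hold at $v$. If one arrow served two valuations, Ann would confuse them. So $2^n$ arrows are needed. Yet Ann could learn the facts one at a time, by $n$ updates with two events each.

Now let Bob and many others watch too, each of whom may miss the gorilla. It is unclear how to treat them one at a time. Every step would need to know in which copies of a world the gorilla was revealed, and the valuation does not record this.

### 2.3 Polynomial Space

An object is *printed in polynomial space* from $x$ if a fixed deterministic machine writes it on a write-only tape, using work space polynomial in $|x|$. The output has at most exponential length, and any of its symbols can be recomputed in polynomial space. We use two standard facts.

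- **(F1)** A Boolean formula can be evaluated in space logarithmic in its length [16].
- **(F2)** Let $\theta(x,z)$ be decidable in polynomial space, where $z$ is a tuple of polynomially many bits. From $x$ one can compute in polynomial time a prenex quantified Boolean formula, with free variables $z$, that is equivalent to $\theta(x,z)$ [20].

## 3 Memory Without Postconditions

We first give every world some Boolean registers. We then show how to do without them.

### 3.1 Registers

**Definition 3.1 (Register Language).** Let $r_0,\dots,r_{m-1}$ be new atoms, called *registers*. A *register model* is a Kripke model over $P$ and the registers. The *register language* extends the static language with modalities $[\iota]$ for the following *instructions*.

- $\mathsf{guess}\ r$ replaces each world $w$ by copies $(w,1)$ and $(w,0)$, and makes $r$ false in $(w,0)$. Copies are related iff the originals were. The formula $[\mathsf{guess}\ r]\varphi$ requires $\varphi$ at both copies of the current world. The variant $\mathsf{guess}_1\,r$ moves to $(w,1)$ only.
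- $\mathsf{cut}_c(\alpha,\beta)$, for propositional $\alpha$ and $\beta$, deletes the $c$-edges from $\alpha$-worlds to $\beta$-worlds.
- $!\chi$ is the public announcement of a formula $\chi$ of the register language.

A register is *fresh* if it is true at all worlds. Let $r$ be fresh, and let $\alpha_c$, for $c\in Ag$, be propositional formulas without $r$. To *send $(\alpha_c)$ to $r$* is to execute $\mathsf{guess}_1\,r$ and then, for every $c$,
$$\mathsf{cut}_c(\alpha_c,\neg r)\quad\text{and}\quad\mathsf{cut}_c(\neg\alpha_c,r).$$
Afterwards $(w,i)$ has a $c$-edge to $(v,j)$ iff $wR_cv$ and $j$ is the value of $\alpha_c$ at $w$. So the target of every edge records a fact about its source. This remains true after instructions that write only to other fresh registers.

We omit the index when all $\alpha_c$ are equal, and we send tuples bit by bit. Sending $\bot$ to $r$ makes $r$ true at the current world and false at every world with an incoming edge.

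Guessing and sending are *conservative*: the projection onto the previous model is a bisimulation for all atoms except the register just written. In particular, they preserve seriality.

### 3.2 Eliminating the Registers

We store register $r_h$ as a dead-end branch of height $h$. Aucher and Schwarzentruber [1] encode truth values in this way on a model built for their hardness proof. Here the encoding must work at every world of an unknown model.

**Definition 3.2 (Encoding).** A Kripke model $\mathcal K$ over $P$ *encodes* a register model $\mathcal N$ with worlds $W$ if its worlds are $W\uplus G$, its restriction to $W$ is $\mathcal N$ without the registers, and:

1. every edge with an endpoint in $G$ is an $a$-edge and ends in $G$;
2. every $g\in G$ has height at most $m$, where *height* is the greatest length of a path from $g$;
3. every $w\in W$ has a successor in $G$ of height $m$, and for $h<m$ it has one of height $h$ iff $r_h$ holds at $w$.

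Put
$$\mathit{real}=\Diamond_a^{m+1}\top,\qquad H_h=\Diamond_a^h\top\wedge\neg\Diamond_a^{h+1}\top .$$
In an encoding, $\mathit{real}$ defines $W$. For $h\le m$, the formula $H_h$ defines the worlds of $G$ of height $h$.

**Lemma 3.3.** *There are pointed event models $\mathcal I_0,\dots,\mathcal I_m$, with three events each and static preconditions of length $O(m)$, that turn every serial $\mathcal M$ into an encoding of $\mathcal M$ with all registers fresh.*

*Proof.* The model $\mathcal I_h$ has events $e,f,g$ with preconditions $\top$, $\Diamond_a^h\top$ and $\neg\Diamond_a^h\top$. The event $e$ is designated and has a loop for every agent. The remaining edges are the $a$-edges $e\to f$, $f\to g$ and $g\to g$.

We maintain the following invariant. Before $\mathcal I_h$ is applied, the model consists of a copy $W$ of $\mathcal M$ and a set $G$ satisfying condition 1. All heights in $G$ are below $h$, and each $w\in W$ has a successor in $G$ of each height below $h$. For $h=0$, take $G=\emptyset$.

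By seriality and the invariant, $\Diamond_a^h\top$ defines $W$. The pairs with event $e$ form a copy of the previous model, and those with event $g$ form a further copy of $G$. Each $(w,f)$ has height exactly $h$. By condition 1, only pairs $(v,e)$ with $v\in W$ have an edge to a world $(w,f)$, and by seriality all of them do. So the invariant holds for $h+1$, with $W\times\{e\}$ as the copy of $\mathcal M$. ∎

Next we translate the register language into standard DEL. The translation $*$ fixes $\top$ and the atoms of $P$, commutes with the Boolean connectives, and satisfies
$$r_h^*=\Diamond_aH_h,\qquad (B_c\varphi)^*=B_c(\mathit{real}\to\varphi^*),\qquad([\iota]\varphi)^*=[\iota^*]\varphi^* .$$
In the event models $\iota^*$, every agent has all edges except those explicitly removed.

- $(\mathsf{guess}\ r_h)^*$ has events $e_1,e_0,f,g$ with preconditions $\mathit{real}$, $\mathit{real}$, $H_h$ and $\neg\mathit{real}\wedge\neg H_h$. We remove the $a$-edge $e_0\to f$. Both $e_1$ and $e_0$ are designated. For $\mathsf{guess}_1$, only $e_1$ is.
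- $\mathsf{cut}_c(\alpha,\beta)^*$ has four designated events, one for each combination of truth values of $\mathit{real}\wedge\alpha^*$ and $\mathit{real}\wedge\beta^*$. We remove the $c$-edges from events where the first is true to events where the second is true.
- $(!\chi)^*$ has one event, with precondition $\mathit{real}\to\chi^*$.

**Lemma 3.4.** *If $\mathcal K$ encodes $\mathcal N$, then $(\mathcal K,w)\vDash\varphi^*$ iff $(\mathcal N,w)\vDash\varphi$, for all $w\in W$. Moreover, $\mathcal K\otimes\iota^*$ encodes the result of applying $\iota$ to $\mathcal N$. The translation takes time polynomial in the input length and $m$.*

*Proof.* We use simultaneous induction on formulas and instructions. The static cases follow from what $\mathit{real}$ and $H_h$ define.

Each $\iota^*$ keeps exactly one copy of every world of $G$ and all edges inside $G$. Heights are therefore unchanged, and condition 1 is preserved. A guess duplicates $W$ and deprives the $e_0$-copies of exactly their successors of height $h$. A cut keeps one copy of each world and deletes exactly the required edges inside $W$. An announcement keeps exactly the $\chi$-worlds of $W$, by the induction hypothesis. In each case condition 3 holds for the new register model, and the designated events lead to the intended worlds. The case $[\iota]\varphi$ follows.

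Only the propositional arguments of cuts are duplicated. An announced formula is written once. This gives the time bound. ∎

## 4 Succinctness of Formulas

By a *logic* we mean a set of strings, each of which is true or false at each pointed model over its vocabulary. A *translation* over a class $\mathcal C$ preserves truth at all pointed models from $\mathcal C$.

**Definition 4.1 (Space Reduction).** A *space reduction* of a logic over $\mathcal C$ is a translation $x\mapsto\varphi_x$ into static formulas such that $\varphi_x$ is printed in polynomial space and has modal depth polynomial in $|x|$.

### 4.1 Logics with a Space Reduction

To treat several formalisms together, let an update $U$ denote a multi-pointed event model with postconditions and conditioned edges [4]. An atom $p$ holds at $(w,e)$ iff $post(e,p)$ holds at $w$. A conditioned $c$-edge $(e,\alpha,f,\beta)$ links $(w,e)$ to $(v,f)$ when $wR_cv$, $\alpha$ holds at $w$ and $\beta$ holds at $v$.

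**Definition 4.2 (Listable Formalism).** An update formalism is *listable* if the event model of $U$ can be printed from $U$ in polynomial space, and each of its conditions is a Boolean combination, of polynomial length, of atoms and formulas shorter than $U$. These formulas may themselves contain updates.

**Lemma 4.3.** *Epistemic logic with the updates of a listable formalism has a space reduction over all models.*

*Proof.* Let $\sigma=e_1\dots e_k$ be a sequence of events of updates $U_1,\dots,U_k$. We define a static formula $T(\sigma,\varphi)$ which, at worlds where $\sigma$ is executable, says that $\varphi$ holds after $\sigma$. The map $T(\sigma,\cdot)$ commutes with the Boolean connectives, and it fixes atoms when $\sigma$ is empty. Further,
$$T(\sigma e,p)=T(\sigma,post(e,p)),$$
$$T(\sigma,[U]\varphi)=\bigwedge_{e\in D}\bigl(T(\sigma,pre(e))\to T(\sigma e,\varphi)\bigr),$$
$$T(\sigma,B_c\varphi)=\bigwedge\Bigl(\bigwedge_iT(\sigma_{<i},\alpha_i)\to B_c\bigl(\bigwedge_iT(\tau_{<i},pre(f_i)\wedge\beta_i)\to T(\tau,\varphi)\bigr)\Bigr).$$
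In the last line the outer conjunction ranges over all choices of conditioned $c$-edges $(e_i,\alpha_i,f_i,\beta_i)$ for $i\le k$, and $\tau=f_1\dots f_k$. If $[U]$ requires a unique executable designated event, as in [3], add the negated translations of the other designated preconditions to the antecedent in the second line.

Unfold the Boolean combinations from Definition 4.2 in place. Then every recursive call decreases $|U_1|+\dots+|U_k|+|\varphi|$. Correctness follows by induction on this quantity, as the clauses restate the semantics. The recursion depth, and hence the modal depth, is linear. Each call stores polynomially many bits, including its positions in the printed event models. ∎

Standard event models are listable. The same recursion can also evaluate a formula instead of printing it, by looping over successors at $B_c$. This takes polynomial space on an explicitly given model, and also on the model $\mathcal U$ of Example 2.3.

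### 4.2 The Converse

We now compress an arbitrary space reduction back into standard DEL. Fix $x$. Name each occurrence of a belief operator in $\varphi_x$ by its position, a string of polynomial length. Write $B_{c(j)}\psi_j$ for the subformula that starts at occurrence $j$. Reserve the name $1\cdots1$ for the whole formula, so that $\psi_{1\cdots1}=\varphi_x$. The *children* of $j$ are the outermost occurrences of belief operators in $\psi_j$.

A name can have exponentially many children. The next lemma shows that, after a short game, only one of them has to be inspected.

**Lemma 4.4.** *From $x$ one can compute in polynomial time a quantifier prefix $\mathsf Q_1y_1\dots\mathsf Q_ky_k$ and a propositional formula $\mu(n,P,y)$ with the following properties. The variables $y$ include a tuple $n'$, a bit $b$ and bits $u_c$ for $c\in Ag$. For every name $j$, we have $(\mathcal M,w)\vDash\psi_j$ iff*
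$$\mathsf Q_1y_1\dots\mathsf Q_ky_k\Bigl(\mu(j,V(w),y)\wedge\bigwedge_c\bigl(u_c\to(b\leftrightarrow(\mathcal M,w)\vDash B_c\psi_{n'})\bigr)\Bigr).$$
*Whenever $\mu(j,V(w),y)$ and $u_c$ hold, $n'$ is a child of $j$ and $c=c(n')$.*

*Proof.* By (F1), a deterministic polynomial-space machine evaluates $\psi_j$ from $x$, $j$ and $V(w)$, asking an oracle for the truth values of the formulas at the children of $j$. Any other query is answered "false". We may assume that configurations have $\ell$ bits and that the machine has a single accepting configuration, in which it stays.

We use the halving game of [6]. Start with the pair consisting of the initial and the accepting configuration. In each of $\ell$ rounds, the existential player proposes a middle configuration, and the universal player chooses which member of the pair it replaces. The machine accepts iff the existential player can ensure that, in the final pair $(C,C')$, the successor of $C$ is $C'$.

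After these rounds, quantify existentially over $n'$, $b$ and the $u_c$. Let $\theta$ say that one of the following holds:

- $C$ does not query a child of $j$, all $u_c$ are false, and $C'$ is the successor of $C$;
- $C$ queries the child $n'$, the bit $u_c$ is true exactly for $c=c(n')$, and $C'$ is the successor of $C$ on answer $b$.

Then $C'$ is the true successor of $C$ iff some choice satisfies $\theta$ and the displayed condition on $b$. The predicate $\theta$ is decidable in polynomial space from $x$, $j$, $V(w)$ and the quantified variables, without the oracle. Apply (F2), append the resulting quantifiers to the prefix, and take the matrix as $\mu$. ∎

**Theorem 4.5 (Succinctness of Standard DEL).** *For every logic and every class $\mathcal C$ of serial models, the following are equivalent.*

1. *The logic has a space reduction over $\mathcal C$.*
2. *It has a polynomial-time translation into standard DEL over $\mathcal C$, with the same atoms and agents.*
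3. *It has such a translation in which every event model has at most four events.*

*Proof.* Clearly (3) implies (2), and (2) implies (1) by Lemma 4.3. Assume (1), and let $d$ be the polynomial bound on the modal depth of $\varphi_x$.

For each level $t=-1,\dots,d$, take separate registers: a tuple $n_t$ for a name, a copy $y_t$ of the variables of Lemma 4.4, and a bit $\mathit{here}_t$. Put $\Phi_{-1}=\top$ and
$$\begin{aligned}\Phi_t={}&O_1\dots O_k\,[\text{send }n'_t\text{ to }n_{t-1}]\,[\text{send }\bot\text{ to }\mathit{here}_t]\,[!(\mathit{here}_t\vee\neg\Phi_{t-1})]\\&\Bigl(\mu(n_t,P,y_t)\wedge\bigwedge_c\bigl(u_{t,c}\to(b_t\leftrightarrow B_c\bot)\bigr)\Bigr).\end{aligned}$$
Here $O_i$ is $[\mathsf{guess}\ y_{t,i}]$ if $\mathsf Q_i=\forall$, and its dual otherwise.

*Claim.* Let $t\ge0$, and suppose that all registers written by $\Phi_t$ are fresh in $\mathcal N$. Suppose also that $n_t$ holds the name $j$ at $w$, and that $\psi_j$ has modal depth at most $t$. Then $\Phi_t$ and $\psi_j$ have the same truth value at $(\mathcal N,w)$.

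We argue by induction on $t$. The operators $O_i$ quantify over the values of $y_t$ at the current world. Fix these values, and let $(\mathcal N',w')$ be the model just before the announcement. All steps so far were conservative, so it is bisimilar to $(\mathcal N,w)$ over $P$. The announcement is executable because $\mathit{here}_t$ holds at $w'$.

If $\mu$ is false, or all $u_{t,c}$ are false, the last line of $\Phi_t$ agrees with the matrix in Lemma 4.4. Otherwise, let $u_{t,c}$ be true. Then $n'_t$ holds a child $j'$ of $j$, so $t\ge1$ and $\psi_{j'}$ has modal depth at most $t-1$.

At each $c$-successor of $w'$, the bit $\mathit{here}_t$ is false and $n_{t-1}$ holds $j'$. The registers written by $\Phi_{t-1}$ are still fresh. By induction, that successor survives the announcement iff it falsifies $\psi_{j'}$. Thus $B_c\bot$ holds afterwards iff $(\mathcal N,w)\vDash B_c\psi_{j'}$. The two matrices agree again, and Lemma 4.4 gives the claim.

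When all registers are fresh, $n_d$ holds $1\cdots1$. By the claim and Lemmas 3.3 and 3.4, the formula
$$[\mathcal I_0]\dots[\mathcal I_m]\,\Phi_d^*$$
is equivalent to $\varphi_x$ on serial models. Since $\Phi_{t-1}$ occurs only once in $\Phi_t$, it is computable in polynomial time. ∎

**Corollary 4.6.** *Over serial models, and in particular over KD45 and S5, the following translate into standard DEL in polynomial time: arrow update logic, generalized arrow update logic, DEL with edge-conditioned event models, and DEL with postconditions.*

*Proof.* Their updates list events, edges and conditions explicitly, so they are listable. ∎

The same holds for any listable formalism whose edges are given by circuits or by polynomial-space programs.

The theorem also measures individual properties. Let $\kappa\ge|P|+|Ag|$ be least such that a program of length at most $\kappa$, for a fixed universal machine, prints in space $\kappa$ a static definition of the property over $\mathcal C$ of modal depth at most $\kappa$. Apply Theorem 4.5 to the logic of all such programs, padded to length $\kappa$, and use Lemma 4.3 for the converse. It follows that $\kappa$ is polynomially related to the length of the shortest standard DEL definition, counted together with its vocabulary.

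### 4.3 Preserving Introspection

The event models above need not preserve introspection. We can require this if we drop the bound of four events.

**Proposition 4.7.** *Suppose there are at least two agents and $\mathcal C$ consists of KD45 models. Then the translation in Theorem 4.5(2) can be chosen so that all event relations are transitive and Euclidean.*

*Proof.* Number the variables $y_{t,i}$ from $1$ to $m$. For each $c$, fix an agent $\bar c\ne c$, and let $c_1,c_2,\dots$ be the sequence $\bar c,c,\bar c,\dots$. Put
$$A_c^h=\Diamond_{c_1}\dots\Diamond_{c_h}\top,\qquad \mathit{real}=\bigwedge_cA_c^m,\qquad \rho_h=\bigvee_c\Diamond_c(A_c^{h-1}\wedge\neg A_c^h).$$

The event model $\mathcal S_h$ has designated events $o$ and $\mathit{skip}$, and for each $c$ it has events $k_c,f_{c,1},\dots,f_{c,h}$. All preconditions are $\top$. Its nonempty successor sets are:

- $Q_c[o]=Q_c[k_c]=Q_c[f_{c,1}]=\{k_c,f_{c,1}\}$;
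- $Q_c[\mathit{skip}]=Q_c[k_{c'}]=\{\mathit{skip}\}$ for $c'\ne c$;
- $Q_{c_i}[f_{c,i}]=Q_{c_i}[f_{c,i+1}]=\{f_{c,i+1}\}$ for $i<h$.

These relations are transitive and Euclidean.

Update a KD45 model $\mathcal M$ with some of the $\mathcal S_h$, each at most once. Call a world *original* if none of its events is an $f$-event. Every other kind of event has exactly one non-$f$ successor for each agent. Hence the submodel of original worlds is bisimilar to $\mathcal M$ by projection, and original worlds satisfy $\mathit{real}$.

At a non-original $c$-successor of an original world, the longest path labelled $c_1,c_2,\dots$ has length $h-1$, where $h$ is least such that the $\mathcal S_h$-event is $f_{c,1}$. So $\mathit{real}$ fails there. It also follows that $\rho_h$ holds at an original world iff its $\mathcal S_h$-event is $o$ or some $k_c$. Choosing $o$ or $\mathit{skip}$ therefore sets $\rho_h$ at the current world and at all its original successors.

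Now modify $\Phi_t$. Guess variable $h$ by $\mathcal S_h$ and read it by $\rho_h$. Omit both sends, read $n_{t-1}$ as $n'_t$, and read $n_d$ as $1\cdots1$. Replace the announcement by a two-event model. Its designated event has precondition $\top$, its other event has precondition $\mathit{real}\wedge\neg\Phi_{t-1}$, and for every agent both events point to the second only.

The $\rho_h$ must remain readable at the current world after this last update. We therefore weaken the second precondition to $\mathit{real}\to\neg\Phi_{t-1}$ in the following way: add an event $g_c$ with precondition $\neg\mathit{real}$ for each $c$, and an event $\mathit{skip}$ with precondition $\top$ and all loops, and split the second event into copies $e_c$. The designated event, $e_c$ and $g_c$ have $c$-successor set $\{e_c,g_c\}$. For all other agents, $e_c$ and $g_c$ point to $\mathit{skip}$ only.

The relations are again transitive and Euclidean. A path labelled $c_1,c_2,\dots$ from a surviving $c$-successor enters the unchanged $\mathit{skip}$ copy at once, so all $A_c^h$ keep their values there. The deleted successors were original, so the $\rho_h$ keep their values at the current world. Finally, replace $B_c\bot$ by $B_c\neg A_c^m$, which says that no original $c$-successor survived.

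The induction in Theorem 4.5 now shows that $\Phi_t$ holds at an original world iff $\psi_j$ holds at its projection to $\mathcal M$. The formula $\Phi_{t-1}$ occurs in $|Ag|$ preconditions, one for each $e_c$. To write it only once, first apply the model just described with $\mathit{real}$ as the precondition of each $e_c$, adding for each $c$ an edge structure that marks these copies; this marking is already provided by one further variable $z_t$, set by $\mathcal S_h$ with only $o$ designated. With $h$ the number of $z_t$, put $\eta_c=\Diamond_c(A_c^{h-1}\wedge\neg A_c^h)$. The current world satisfies every $\eta_c$, whereas no original successor does.

This gives a direct form of the last update, which is the one we use. Increase $m$ to cover the variables $z_t$, and evaluate the Boolean information first:
$$\mu\wedge\Bigl(\bigwedge_c\neg u_{t,c}\ \vee\ \Xi\Bigr).$$
It remains for $\Xi$ to compare $b_t$ with $B_c(\mathit{real}\to\Phi_{t-1})$ for the unique $c$ with $u_{t,c}$. All bits $u_{t,c}$ and $b_t$ are readable at the original successors too. Let $\mathcal P$ have designated events $d_{c,i}$, for $c\in Ag$ and $i\in\{0,1\}$, with preconditions $u_{t,c}\wedge(b_t\leftrightarrow i)$. Give it one event $e$ with precondition $\mathit{real}\wedge\neg\Phi_{t-1}$ and one event $\mathit{skip}$ with precondition $\top$, both with all loops. Its other edges are the $c$-edges $d_{c,i}\to e$ and the $\bar c$-edges $d_{c,1}\to\mathit{skip}$. Its relations are transitive and Euclidean. After $\mathcal P$, agent $\bar c$ has a successor iff $b_t=1$, agent $c$ has one iff $B_c(\mathit{real}\to\Phi_{t-1})$ was false, and no other agent has one. So take
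$$\Xi=[\mathcal P]\,(\text{exactly one agent has a successor}).$$
This form needs neither the marking nor any reading of bits after the update, and it contains $\Phi_{t-1}$ once. The translation therefore has polynomial length. ∎

## 5 Factoring Updates

Theorem 4.5 preserves the truth of a formula. For planning, we also want to reproduce the updated model, using deterministic steps with static preconditions. The following lemma lets belief operators do the work of choice.

**Lemma 5.1.** *Let $\theta(z)=\mathsf Q_1y_1\dots\mathsf Q_ky_k\,\mu(z,y)$ be a quantified Boolean formula whose free variables are atoms or registers. One can compute in polynomial time a static formula $\hat\theta$ and a sequence of sends and $\mathsf{guess}_1$ instructions on other, fresh registers with the following property. After the sequence is applied to a serial register model, $\hat\theta$ and $\theta(z)$ agree at every world.*

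*Proof.* Put $z_0=z$. At stage $i=1,\dots,k$, send $z_{i-1}$ to fresh registers, and then apply $\mathsf{guess}_1$ to one more. Call the resulting tuple $z_i$. By seriality, the values of $z_i$ at the $a$-successors of any world $w$ are exactly $(z_{i-1}(w),0)$ and $(z_{i-1}(w),1)$. Later stages preserve this because they are conservative. Take $\hat\theta=O_1\dots O_k\,\mu(z_k)$, where $O_i$ is $B_a$ if $\mathsf Q_i=\forall$ and $\Diamond_a$ otherwise. ∎

**Theorem 5.2 (Factorization).** *For a family $(\mathcal E_x,D_x)$ of propositional event models, indexed by strings, the following are equivalent.*

1. *A propositional event model equivalent to $(\mathcal E_x,D_x)$ can be printed from $x$ in polynomial space.*
2. *A factorization of $(\mathcal E_x,D_x)$ over the same atoms and agents can be computed from $x$ in polynomial time.*
3. *Such a factorization can be computed whose factors are deterministic, have static preconditions and have at most four events.*

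*Proof.* Clearly (3) implies (2).

(1) ⇒ (3). We may assume that $(\mathcal E_x,D_x)$ itself is printed. Name its events by bit strings of one polynomial length. Starting from a serial $\mathcal M$ with fresh registers, do the following.

- Send $\bot$ to $\mathit{here}$.
- Apply $\mathsf{guess}_1$ to each register of a tuple $\varepsilon$ long enough to hold an event name.
- Send $z=(\mathit{here},\varepsilon,P)$ to a tuple $z^-$.
- For each $c$, send to $\mathit{via}_c$ the family that is $\top$ for $c$ and $\bot$ for the other agents.

Define a partial function $ev(z)$ as follows. If $\mathit{here}=1$, it is the unique designated event whose precondition the valuation satisfies. If $\mathit{here}=0$, it is $\varepsilon$, provided that $\varepsilon$ names an event whose precondition the valuation satisfies. In all other cases it is undefined.

Let $\theta$ say that $ev(z)$ is defined and that, if $\mathit{here}=0$, then $ev(z^-)$ is defined and $ev(z^-)\,Q_c\,ev(z)$ for some $c$ with $\mathit{via}_c=1$. By (F1), this is decidable in polynomial space. Use (F2), execute the instructions of Lemma 5.1, and announce $\hat\theta$.

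The designated world has $\mathit{here}=1$. So the announcement is executable iff $(\mathcal E_x,D_x)$ is applicable.

Map each surviving copy $u$ of a world $w$ to $F(u)=(w,ev(z(u)))$. This map preserves valuations over $P$ and the designated world. We check that it is a bisimulation with $\mathcal M\otimes\mathcal E_x$.

[Forth]: Let $u'$ be a surviving $c$-successor of $u$. At $u'$ we have $\mathit{here}=0$ and $z^-=z(u)$, and $\mathit{via}_c$ is the only true $\mathit{via}$ register. Since $\theta$ holds at $u'$, there is a $c$-edge from $F(u)$ to $F(u')$.

[Back]: Let $(v,f)$ be a $c$-successor of $F(u)$. The guesses create every value of $\varepsilon$ at the successors, and all steps before the announcement are conservative. So, before the announcement, $u$ has a $c$-successor $u'$ that is a copy of $v$ with $\varepsilon=f$. Its other relevant registers are as in [Forth]. Hence $u'$ satisfies $\theta$, survives, and has $F(u')=(v,f)$.

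The factorization consists of $\mathcal I_0,\dots,\mathcal I_m$, the translations $\iota^*$ of the instructions above, and a final public announcement of $\mathit{real}$. By Lemmas 3.3 and 3.4, the last step leaves exactly the model just described, without its registers. All factors have the required form.

(2) ⇒ (1). Let $\mathcal N$ be the product of $\mathcal U$ with the factors. Regard $\mathcal N$ as an event model $\mathcal E'$, in which the precondition of a world describes its valuation. Designate the worlds reached by applying the factorization at points of $\mathcal U$. Worlds of $\mathcal N$ have names of polynomial length, so $\mathcal E'$ can be printed in polynomial space by the remark after Lemma 4.3.

Since $\mathcal U$ is serial, $\mathcal E'$ and $\mathcal E_x$ are applicable at the same valuations. Moreover, the greatest bisimulation $Z$ between $\mathcal N$ and $\mathcal U\otimes\mathcal E_x$ links the corresponding designated worlds. For any $\mathcal M$, relate $(w,u)\in\mathcal M\otimes\mathcal E'$ to $(w,e)\in\mathcal M\otimes\mathcal E_x$ when $u\,Z\,(V(w),e)$. Since $Z$ preserves valuations and the relations of $\mathcal U$ are total, this is a bisimulation. ∎

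The attention models $\mathcal F(\varphi)$ and the default models $\mathcal E(\varphi,d)$ of [3] satisfy (1). One enumerates conjunctions of literals and checks the edge principles. They therefore have factorizations of size polynomial in the numbers of agents and atoms.

Our factorizations start from consistent beliefs and pass through inconsistent ones. In general, neither feature can be removed.

**Proposition 5.3.** *There are single-agent propositional event models $\mathcal E_n$, printable in space polynomial in $n$, such that every sequence of event models equivalent to $\mathcal E_n$ on all models has at least $2^n$ events in total. The same bound holds for factorizations whose intermediate results are serial whenever the input is.*

*Proof.* For each valuation $v$ of $n$ atoms, take events $e_v$ and $f_v$ whose preconditions describe $v$. Add an event $\mathit{skip}$ with precondition $\top$, and designate the $e_v$. The edges are $e_v\to f_{v'}$ for $v'\ne v$, $f_v\to\mathit{skip}$, and a loop at $\mathit{skip}$.

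Let $\mathcal M_v$ have a root with valuation $v$ and one successor, called a leaf, for each valuation. For the first assertion leaves have no outgoing edges, and for the second they have just a loop. In either case, at every stage, each successor of the designated world is bisimilar to the leaf with its valuation.

For an event $e$ of the sequence, let $X(e)$ be the set of valuations whose leaf satisfies no precondition of a successor of $e$. Executing $e$ removes exactly $X(e)$ from the valuations the agent considers possible. On $\mathcal M_v$, the whole sequence must remove exactly $v$. So for every $v$ some event has $X(e)=\{v\}$. ∎

## 6 Syntactic Event Models

We recall the definition from [3]. We restrict its tests to static formulas and read "largest" with respect to inclusion.

**Definition 6.1 (Syntactic Event Model).** The *event language* is built with Boolean connectives and $\Box$ from tests $\mathsf e\Rightarrow\chi$ and $\chi\Rightarrow\mathsf e$, where $\chi$ is static. At an event $e$, these say that $pre(e)\to\chi$, respectively $\chi\to pre(e)$, is valid. The modality $\Box$ ranges over successor events, and $\Diamond$ is its dual.

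A *syntactic event model* consists of formulas $\psi_E$, $\psi_D$ and *edge principles* $\psi_c$. Its events are the consistent conjunctions of literals that satisfy $\psi_E$ when taken without edges. Each is its own precondition, and those that also satisfy $\psi_D$ are designated. The relation $Q_c$ is the largest relation making $\psi_c$ true at all events, or is empty if there is no largest one. The model is *flat* if no $\Box$ occurs inside another.

Principles such as Attentiveness and Inertia [3] have the flat form $\alpha\to\Box\beta$. So does the update of Example 2.3, whose principle is $\bigwedge_\ell(\mathsf e\Rightarrow\ell\to\Box\,\mathsf e\Rightarrow\ell)$. That example shows that the conjecture of [3] holds when single updates are compared. For sequences and formulas, the situation is different.

**Theorem 6.2 (Flat Principles).** *From a flat syntactic event model one can compute in polynomial time a factorization as in Theorem 5.2(3). Over serial models, epistemic logic with flat syntactic event models translates into standard DEL in polynomial time.*

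*Proof.* By Lemma 4.3 and Theorems 4.5 and 5.2, it suffices to print the induced event model in polynomial space. Tests are decidable in polynomial space [12], so only the edges need an argument.

Let $\Box\chi_1,\dots,\Box\chi_k$ be the boxed subformulas of $\psi_c$. Call $Y\subseteq E$ *good for $e$* if $\psi_c$ holds at $e$ when $Y$ is its successor set. By flatness, a relation satisfies $\psi_c$ iff all its successor sets are good. So a largest relation exists iff every event has a largest good set, and these sets then define it.

For $J\subseteq\{1,\dots,k\}$, let $Y_J$ contain the events that satisfy $\chi_i$ for all $i\in J$. Suppose that $Y$ is good, and let $J$ index the boxes it makes true. Then $Y\subseteq Y_J$, and $Y_J$ makes the same boxes true. So $Y_J$ is good as well. It therefore suffices to search, for each event, for a good $Y_J$ that contains all good $Y_{J'}$. This takes a fixed number of nested loops over strings of polynomial length. ∎

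This gives a product update directly from the syntax, without constructing the induced event model. One further modality changes the picture.

**Theorem 6.3 (Nested Principles).**

1. *It is coNEXPTIME-hard to decide whether $\Diamond_a\top$ holds after updating a reflexive one-world model with a syntactic event model. The problem remains EXPTIME-hard if the largest relation is promised to exist. Both bounds hold for one agent, propositional tests and $\Box$-depth two.*
2. *Factorizations of all syntactic event models can be computed in polynomial time iff PSPACE = NEXPTIME.*

*Proof.* (1) A *system* consists of Boolean variables $X$, unknown Boolean functions $t_0,\dots,t_k$ with argument sets $X_i\subseteq X$, and a propositional formula $\mu(X,t_0,\dots,t_k)$. A solution makes $\mu$ true under every assignment to $X$. Solvability is the NEXPTIME-complete problem of dependency quantified Boolean formulas [17]. We assume $X_0=\emptyset$ and order solutions pointwise.

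Use the atoms $X\cup\{q,q_1,\dots,q_k\}$, and identify assignments with conjunctions of literals. The *value events* of type $i\ge1$ are the conjunctions $q_i\wedge v$, for assignments $v$ to $X_i$. The only value event of type $0$ is $\top$, which is the designated event. The *check events* are the conjunctions $q\wedge v$, for assignments $v$ to $X$.

Each kind of event is defined by a short Boolean combination of tests saying which atoms the event decides and which marker it contains. Call these formulas $\mathit{type}_i$ and $\mathit{check}$, and let $\psi_E$ be their disjunction. The edge principle is
$$\mathit{check}\to\Bigl(\bigwedge_i\Diamond\mathit{type}_i\ \wedge\ \bigwedge_i\bigwedge_{\ell\text{ over }X_i}\bigl(\mathsf e\Rightarrow\ell\to\Box(\mathit{type}_i\to\mathsf e\Rightarrow\ell)\bigr)\ \wedge\ \tilde\mu\Bigr).$$
Here $\tilde\mu$ results from $\mu$ by replacing each $p\in X$ with $\mathsf e\Rightarrow p$, and each $t_i$ with $\Diamond(\mathit{type}_i\wedge\Diamond\top)$.

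The first two conjuncts force the value successors of a check event to be exactly those for the restrictions of its assignment. Read a value event as having value 1 iff it has a successor. The last conjunct then says that these values solve the system.

For a solution $t$, let $Q(t)$ consist of the forced edges, all edges between check events, and all edges out of value events with value 1. It satisfies the principle. Every satisfying relation is contained in $Q(t)$ for the solution $t$ it defines. Also, $Q(t)\subseteq Q(t')$ iff $t\le t'$. Hence a largest relation exists iff there is a greatest solution. It follows that $\Diamond_a\top$ holds after the update iff a greatest solution exists and has $t_0=1$.

Given any system with matrix $\mu'$, add argument-free unknowns $t_0$ and $t'$, and use the matrix
$$(t_0\leftrightarrow\neg t')\wedge(t'\to\mu').$$
If the given system is unsolvable, the greatest solution has $t'=0$ and all other values 1. If it is solvable, some solution has $t'=1$ and another has $t_0=1$, so there is no greatest one. This proves coNEXPTIME-hardness.

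For the promise version, take the system describing the computation table of a deterministic exponential-time machine. It has one copy of the table for each cell of a local transition rule, with constraints making the copies agree at equal addresses. Let $t_0$ record acceptance. The table is the unique solution, so the largest relation exists, and the query decides acceptance.

(2) A polynomial-time factorization would put the problem in (1) into PSPACE, by the remark after Lemma 4.3. This gives PSPACE = NEXPTIME.

Conversely, assume this equality. Let $Q^\cup$ be the union of all relations satisfying $\psi_c$. Membership in $Q^\cup$ is in NEXPTIME, since one can guess a relation and check it. So we can list $Q^\cup$ and compute its size $N$ in polynomial space. A largest relation exists iff some satisfying relation has at least $N$ edges, and it then equals $Q^\cup$. With $N$ in binary, this is another NEXPTIME question. The induced model can thus be printed in polynomial space, and Theorem 5.2 applies. ∎

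Since P ≠ EXPTIME, part (1) has an unconditional consequence. No polynomial-time product update for all syntactic event models can produce a representation from which consistency of belief is decidable in polynomial time.

## 7 Related and Future Work

The separations in [3, 4, 7, 9, 13] concern single event models, and our results are compatible with them. We have shown that on serial models no listable formalism keeps a superpolynomial advantage at the level of formulas. This is stronger than equal complexity of model checking, as established in [1, 7]. A reduction between model checking problems may change the model, whereas our formula must work on all serial models at once.

Lutz [15] and French et al. [11] show that public announcements can exponentially shorten static formulas. Our use of announcements to avoid repeating a subformula follows Lutz's idea. Theorem 4.5 identifies, up to a polynomial, all the compression that standard DEL achieves on serial models. The encoding of bits by branch lengths, and of quantifiers by choice, comes from Aucher and Schwarzentruber [1]. The halving game goes back to Savitch [18] and to Chandra, Kozen and Stockmeyer [6]. French, Hales and Tay [10] build event models compositionally up to a given modal depth, using an additional language of actions. Our factorizations use only sequential composition and are exact up to bisimulation.

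Several questions remain. Theorem 4.5 uses nondeterministic choice, and we have not characterized the language without it. Proposition 4.7 preserves introspection but not consistency, so we do not know the corresponding result when every event model must be S5. Finally, our constructions optimize description length only. It would be useful to know which attention updates have short factorizations whose intermediate Kripke models also stay small.
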